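# A short proof of the convergence rate for the λ-medial-axis estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set that satisfies a two-sided rolling ball condition and whose radius function is $K$-Lipschitz on the medial axis, with $K<1$. Aaron proved that a pruned Voronoi diagram recovers the inner medial axis of $S$ with error $O(\varepsilon^2)$, when it is built on points of $S$ that are $\varepsilon^2$-close to $\partial S$ and $\varepsilon$-dense along it. We give a short, self-contained proof of this theorem. It rests on one observation: a local maximum of a distance function minus a cone of slope less than one has two well separated nearest points. The proof also enlarges the range of the pruning parameter, and it does not need the medial axis to be closed.

**Keywords:** Geometric inference, medial axis, distance function, variational principle.

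## 1 Introduction

For a nonempty compact set $A\subset\mathbb R^d$, write $\Gamma_A(x)=\{y\in A:\|x-y\|=d(x,A)\}$ for the set of points of $A$ nearest to $x$. Blum [5] proposed to describe a shape through the points whose nearest boundary point is not unique.

**Definition 1.** *The inner medial axis of a compact set $S$ is*
$$\mathcal M=\mathcal M(S)=\{x\in S:\operatorname{diam}\Gamma_{\partial S}(x)>0\}.$$
*The radius function is $r(x)=d(x,\partial S)$.*

A perturbation of $S$ that is small for the Hausdorff distance $d_h$ can add long branches to $\mathcal M$, so estimators have to be pruned (see the survey [4]). Amenta, Choi and Kolluri [2] treat samples lying exactly on a smooth boundary. Chazal and Lieutier [8] introduced the $\lambda$-medial axis, which discards the points whose projections are close together, and Cuevas, Llop and Pateiro-López [9] studied its consistent estimation.

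Aaron [1] starts from an estimator $\hat S_n$ of $S$ and a finite set $\mathcal Y\subset S$ of observations near $\partial S$. Her estimator is
$$\hat{\mathcal M}_\lambda=\hat{\mathcal M}_\lambda(\hat S_n,\mathcal Y)=\{x\in\hat S_n:\operatorname{diam}\Gamma_{\mathcal Y}(x)>\lambda\}.$$
Equivalently, it consists of the points of $\hat S_n$ common to the Voronoi cells of two sites more than $\lambda$ apart. Theorem 1 of [1] states that, for regular shapes, it converges to the whole of $\mathcal M$ at a quadratic rate.

General stability results give slower rates. The critical point stability theorem of Chazal, Cohen-Steiner and Lieutier [7] and the theorem of Lieutier and Wintraecken [11] on the $(\lambda,\alpha)$-medial axis give errors of order $\sqrt\varepsilon$. Arnal, Cohen-Steiner and Divol [3] obtain order $\varepsilon$ for the critical points of a sample of a generic submanifold.

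The only proof of Aaron's theorem that we know is the original one. It passes back and forth between the maximal balls of $S$ and the maximal balls avoiding $\mathcal Y$. It then selects an extremal ball, deforms it, and separates its contact points by a trigonometric computation. It also relies on Matheron's theorem [12] that the centers of maximal balls lie in $\overline{\mathcal M}$.

We replace these constructions by a single maximization. Given $m\in\mathcal M$, a nearby point of $\hat{\mathcal M}_\lambda$ is obtained by maximizing
$$w\longmapsto d(w,\mathcal Y)-L\|w-m\|$$
over $S$, for a suitable $L<1$. The same maximization, with $\partial S$ in place of $\mathcal Y$, gives what we need from Matheron's theorem, so no outside result is used.

Several ingredients are borrowed. Penalizing by a cone is the idea of Ekeland's principle [10], and its use on distance functions is classical in the theory of Chebyshev sets (see Vlasov [15] and the account in [6]). Lemma 1 is an elementary form of the fact that the $\mu$-critical points of [7] have separated projections, which Mérigot [13, Lemma 4.3] derives with a better constant from Jung's theorem. From [1] we keep two ideas: the outer rolling ball turns an error $\varepsilon$ into $\varepsilon^2$, and a point of the estimator is compared with the medial point on its normal ray.

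Section 2 gives the hypotheses, the theorem, its statistical use and the proofs. Section 3 mentions a remaining question.

## 2 Shape hypothesis and main result

### 2.1 Shape hypothesis

Throughout, $S$ is nonempty and compact, $\mathring S$ is its interior, and $B(x,\rho)$ is the open ball of center $x$ and radius $\rho$. A boundary point is its own unique projection, so $\mathcal M\subset\mathring S$. The definitions below are those of [1].

**Definition 2.** *Balls of radius $r_0>0$ roll freely inside and outside $S$ if every $p\in\partial S$ lies on the boundary of a ball $B(O_p^{\rm in},r_0)\subset S$ and on the boundary of a ball $B(O_p^{\rm out},r_0)\subset S^c$.*

This condition is used only through two standard consequences.

**Proposition 1.** *Assume that balls of radius $r_0$ roll freely inside and outside $S$.*

*(a) For every $m\in\mathcal M$, $r(m)\ge r_0$.*

*(b) For every $x\in\mathring S$, $p\in\Gamma_{\partial S}(x)$ and $y\in S$,*
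$$\|y-x\|\le r(x)+\frac12\Big(\frac1{r(x)}+\frac1{r_0}\Big)\|y-p\|^2 .$$

*Proof.* Let $x\in\mathring S$, $p\in\Gamma_{\partial S}(x)$ and $\rho=r(x)$, and write $O_p^{\rm out}=p+r_0u$. The balls $B(x,\rho)$ and $B(O_p^{\rm in},r_0)$ lie in $S$ and have $p$ on their boundary. They are therefore externally tangent to the outer ball at $p$, that is, $x=p-\rho u$ and $O_p^{\rm in}=p-r_0u$.

If $\rho<r_0$, then $\overline B(x,\rho)\setminus\{p\}\subset B(O_p^{\rm in},r_0)\subset\mathring S$, so $x\notin\mathcal M$. This proves (a).

For $y\in S$, the inequality $\|y-O_p^{\rm out}\|\ge r_0$ reads $2\langle u,y-p\rangle\le\|y-p\|^2/r_0$. Hence
$$\|y-x\|^2=\rho^2+2\rho\langle u,y-p\rangle+\|y-p\|^2\le\rho^2+(1+\rho/r_0)\|y-p\|^2,$$
and (b) follows from $\sqrt{\rho^2+s}\le\rho+s/(2\rho)$. □

**Definition 3.** *For $r_0>0$ and $0\le K<1$, the set $S$ is $(K,r_0)$-regular if:*

1. *it satisfies Definition 2 with radius $r_0$;*
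2. *$\mathcal M$ is closed;*
3. *$|r(m)-r(m')|\le K\|m-m'\|$ for all $m,m'\in\mathcal M$.*

**Definition 4.** *A set $\mathcal Y$ is an $(\varepsilon,h)$-estimation of $\partial S$ if $d(y,\partial S)\le\varepsilon$ for all $y\in\mathcal Y$ and $d(p,\mathcal Y)\le h$ for all $p\in\partial S$.*

### 2.2 Main result

**Theorem 1.** *Let $S$ be a compact set of diameter $D$ that is $(K,r_0)$-regular, or merely satisfies conditions 1 and 3 of Definition 3. Let $\varepsilon_n$ and $\varepsilon_n'$ be positive sequences tending to $0$. For each $n$, let $\mathcal Y=\mathcal Y_n$ be a finite subset of $S$ and $\hat S_n$ a subset of $\mathbb R^d$ such that:*

1. *$\mathcal Y$ is an $(\varepsilon_n^2,\varepsilon_n)$-estimation of $\partial S$;*
2. *$d_h(\hat S_n,S)\le\varepsilon_n'$ and $d_h(\partial\hat S_n,\partial S)\le\varepsilon_n'$.*

*Put $\lambda_0=r_0\sqrt{2(1-K)}$. Then, for every $\lambda\in(0,\lambda_0)$ and all large $n$,*
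$$d_h\big(\hat{\mathcal M}_\lambda(\hat S_n,\mathcal Y),\mathcal M\big)\le C\varepsilon_n^2,\qquad
C=\Big(1+\frac3\lambda\Big)\max\Big\{\frac{4r_0^2}{\lambda_0^2-\lambda^2},\ \frac{12D^2}{\lambda^2}\Big\}.$$

This contains Theorem 1 of [1], where $\mathcal Y$ is part of a sample drawn in $S$. The threshold found there is
$$\min\Big\{r_0\sqrt{\frac{1-K}{(1+K)(1+2c_S)}},\ \frac{r_0}2\Big\},\qquad c_S=\frac{8(1+D/r_0)}{5r_0},$$
which is smaller than $\lambda_0/\sqrt2$. The statement in [1] also assumes that $\mathcal M$ is closed and that $\hat S_n\subset S$. The meaning of "large $n$" is made explicit in (2) below.

### 2.3 Applications

The theorem is deterministic, so it applies to each realization of a random sample. If hypotheses 1 and 2 hold eventually almost surely with $\varepsilon_n=c(\ln n/n)^{1/(d+1)}$, the error is almost surely $O((\ln n/n)^{2/(d+1)})$. This is how Corollary 1 of [1] is derived, by taking for $\mathcal Y$ the observations on the boundary of the $r$-convex hull studied in [14]. We do not revisit that probabilistic step.

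### 2.4 Proofs

**Lemma 1.** *Let $A\subset\mathbb R^d$ be nonempty and compact, $a\in\mathbb R^d$ and $0\le L<1$. If $w\mapsto d(w,A)-L\|w-a\|$ has a local maximum at $x$, then*
$$\operatorname{diam}\Gamma_A(x)\ge\sqrt{2(1-L)}\;d(x,A).$$

*Proof.* Put $\rho=d(x,A)$ and pick $y\in\Gamma_A(x)$. Move away from $y$ by setting $x_t=x+t(x-y)$, and pick $z_t\in\Gamma_A(x_t)$. For small $t>0$, maximality and the triangle inequality give
$$\|x_t-z_t\|\le\rho+L\|x_t-x\|=\rho(1+Lt).$$
Since $\|x-z_t\|\ge\rho$, squaring yields
$$\rho^2+2t\langle x-y,x-z_t\rangle+t^2\rho^2\le\rho^2(1+Lt)^2,$$
so $\langle x-y,x-z_t\rangle\le L\rho^2$. Let $z$ be a cluster point of $z_t$ as $t\to0$. Then $z\in\Gamma_A(x)$ and
$$\|y-z\|^2=2\rho^2-2\langle x-y,x-z\rangle\ge2(1-L)\rho^2.\qquad\square$$

We first apply this to $A=\partial S$.

**Lemma 2.** *Assume condition 3 of Definition 3, and let $x\in\mathring S$.*

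*(a) Some $m\in\overline{\mathcal M}$ satisfies $r(m)\ge r(x)+\|x-m\|$.*

*(b) Every $m\in\mathcal M$ satisfies $r(x)\le r(m)+K\|x-m\|$.*

*Proof.* For $0\le L<1$, let $m_L$ maximize $r(w)-L\|w-x\|$ over $w\in S$. Comparison with $w=x$ gives
$$r(m_L)\ge r(x)+L\|x-m_L\|>0.\tag{1}$$
Thus $m_L$ is interior to $S$, and $m_L\in\mathcal M$ by Lemma 1. A cluster point of $m_L$ as $L\to1$ satisfies (a). For (b), use (1) with $L=K$ and then condition 3:
$$r(x)\le r(m_K)-K\|x-m_K\|\le r(m)+K\|m-m_K\|-K\|x-m_K\|\le r(m)+K\|x-m\|.\qquad\square$$

**Proof of Theorem 1**

Let $L=K+(\lambda_0^2-\lambda^2)/(4r_0^2)$. Then $K<L<1$ and $2(1-L)r_0^2=(\lambda_0^2+\lambda^2)/2>\lambda^2$. Take $n$ so large that
$$\max(\varepsilon_n,\varepsilon_n')\le\lambda/6\qquad\text{and}\qquad\sqrt{2(1-L)}\,(r_0-\varepsilon_n^2)>\lambda.\tag{2}$$
Put $\hat r(x)=d(x,\mathcal Y)$ and $\delta=(1+3/\lambda)\varepsilon_n^2$. Hypothesis 1 and the triangle inequality give
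$$r-\varepsilon_n^2\le\hat r\le r+\varepsilon_n\quad\text{on }\mathbb R^d.\tag{3}$$

*Step 1: if $x\in S\cup\hat S_n$ and $\hat r(x)>\lambda/2$, then $x\in\mathring S\cap\hat S_n$ and*
$$\hat r(x)-\hat r(m)\le r(x)-r(m)+\delta\quad\text{for all }m\in\mathbb R^d.\tag{4}$$

By (2) and (3), $r(x)>\lambda/3\ge2\varepsilon_n'$. By hypothesis 2, the ball $B(x,r(x)-\varepsilon_n')$ meets neither $\partial S$ nor $\partial\hat S_n$. It meets both $S$ and $\hat S_n$, because its radius exceeds $\varepsilon_n'$. Being connected, it lies in both sets, so $x\in\mathring S\cap\hat S_n$.

Next pick $p\in\Gamma_{\partial S}(x)$ and $y\in\mathcal Y$ with $\|y-p\|\le\varepsilon_n$. Both $r(x)$ and $r_0$ exceed $\lambda/3$, so Proposition 1(b) gives $\hat r(x)\le r(x)+3\varepsilon_n^2/\lambda$. Together with $\hat r(m)\ge r(m)-\varepsilon_n^2$, this proves (4).

*Step 2: every $m\in\mathcal M$ is close to $\hat{\mathcal M}_\lambda$.*

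Let $x$ maximize $\hat r(w)-L\|w-m\|$ over $w\in S$. By (3) and Proposition 1(a), $\hat r(x)\ge\hat r(m)\ge r_0-\varepsilon_n^2$. So (2) gives $\sqrt{2(1-L)}\,\hat r(x)>\lambda$, and in particular $\hat r(x)>\lambda/2$. By Step 1, $x\in\mathring S\cap\hat S_n$. Lemma 1 with $A=\mathcal Y$ now shows that $x\in\hat{\mathcal M}_\lambda$.

Maximality, (4) and Lemma 2(b) give in turn
$$L\|x-m\|\le\hat r(x)-\hat r(m)\le r(x)-r(m)+\delta\le K\|x-m\|+\delta.$$
Therefore
$$d(m,\hat{\mathcal M}_\lambda)\le\frac{\delta}{L-K}=\frac{4r_0^2}{\lambda_0^2-\lambda^2}\,\delta.\tag{5}$$

*Step 3: every $x\in\hat{\mathcal M}_\lambda$ is close to $\mathcal M$.*

Put $\rho=\hat r(x)$. Since $\operatorname{diam}\Gamma_{\mathcal Y}(x)>\lambda$, we have $\rho>\lambda/2$ and Step 1 applies. Take $m\in\overline{\mathcal M}$ from Lemma 2(a) and write $m=x+tu$, with $t\ge0$ and $\|u\|=1$. By (4),
$$\hat r(m)\ge\rho+t-\delta.$$
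A set of diameter greater than $\lambda$ cannot lie within $\lambda/2$ of the point $x-\rho u$. So there is $y=x-\rho v\in\Gamma_{\mathcal Y}(x)$ with $\|v\|=1$ and $\rho\|u-v\|>\lambda/2$. As $m-y=tu+\rho v$,
$$\frac{t\lambda^2}{4\rho}\le\rho t\|u-v\|^2=(\rho+t)^2-\|m-y\|^2=\big(\rho+t-\|m-y\|\big)\big(\rho+t+\|m-y\|\big).$$
The first factor is at most $\delta$, because $\|m-y\|\ge\hat r(m)$. The second is the perimeter of the triangle $xym$, whose vertices lie in $S$, so it is at most $3D$. Since $\rho\le D$,
$$d(x,\mathcal M)=d(x,\overline{\mathcal M})\le t\le\frac{12D^2}{\lambda^2}\,\delta.\tag{6}$$

Inequalities (5) and (6) prove the theorem. □

## 3 Future work

The constants were chosen to keep the argument short, and we do not claim that they are optimal. It would be useful to know the largest admissible threshold $\lambda_0$ as a function of $K$, $r_0$ and $d$, since it determines how strongly the Voronoi diagram may be pruned without losing the quadratic rate.
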